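# Causal Effect Identifiability under Partial-Observability Is PSPACE-Complete on Singly Connected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies that record different variables can jointly determine a causal effect that none of them determines alone. Lee and Bareinboim (2020) gave a sufficient criterion for this, based on exact cover. They conjectured that it is necessary, which would make the problem NP-complete. A recent example of Kivva, Novik and Kiyavash (2026) implies that it is not necessary. We find the correct criterion for singly connected causal graphs, allowing bidirected edges, arbitrary marginal observational and interventional distributions, and finite state spaces of any size. An effect is identifiable exactly when a puzzle can be solved in which the parts supplied by the studies may be placed, removed and placed again. We prove that deciding this is PSPACE-complete, even without unobserved confounders and with observational studies of three variables each. If every study involves at most two variables, the problem on these graphs takes polynomial time. We also construct instances in which one study must be used exponentially often, and instances in which every counterexample to identifiability needs exponentially many states.

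## 1. Introduction

Causal identification asks whether the available distributions, together with a causal graph, determine the effect of an intervention (Pearl, 2000). Complete polynomial-time algorithms are known for one observational distribution (Shpitser & Pearl, 2006; Huang & Valtorta, 2006) and for collections of experiments that record every variable (Lee et al., 2019; Kivva et al., 2022). Completeness extends to certain ancestral marginals (Lee & Shpitser, 2020).

Arbitrary marginals are less well understood. Sound methods include a search over do-calculus derivations (Tikka et al., 2021) and the algorithm GID-PO of Lee & Bareinboim (2020). GID-PO splits the effect into factors, finds the groups of factors that each study identifies, and looks for an exact cover. Its authors conjectured that it is complete and derived NP-completeness from that conjecture. The work closest to ours is Kivva et al. (2026). They give a singly connected graph on four variables with an identifiable query that has no do-calculus derivation, and hence no GID-PO formula. Their example supplies neither a replacement criterion nor a complexity bound, and Karvanen (2026) lists a complete characterization as open.

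To see what exact cover misses, consider a directed version of their example. A dose $X$ affects a plasma concentration $A$, which affects a biomarker $B$, which affects a symptom $Y$. Three studies report $P(X,B)$, $P(A,B)$ and $P(A,Y)$. Let $M_1,M_2,M_3$ be the transition matrices along the chain. The studies reveal $M_1M_2$, $M_2$ and $M_2M_3$, and no disjoint selection of these makes up the effect $M_1M_2M_3$. Yet any second model with the same data satisfies

$$M_1M_2M_3=M_1'M_2'M_3=M_1'M_2M_3=M_1'M_2'M_3'. \tag{1}$$

The middle step undoes part of the first.

We show that on singly connected graphs, chains of such exchanges account for all of identifiability. Our contributions for these graphs are the following.

1. We give a necessary and sufficient criterion for arbitrary collections of studies (Thm. 2), and determine the queries for which exact cover already suffices (Cor. 1).
2. We prove that identifiability is PSPACE-complete with three variables per study (Thm. 3) and decidable in polynomial time with two (Prop. 1).
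3. We prove unconditional exponential lower bounds on the number of exchanges (Prop. 2) and on the state spaces of counterexamples (Prop. 3).

Lee and Bareinboim describe their method as a jigsaw puzzle, in which factors are *pieces* and studies supply *chunks* of pieces. We keep their pieces and chunks (Secs. 2 and 3) and change one rule: a chunk may be taken back off the board, even when its pieces were laid by other chunks (Sec. 4). The new puzzle can simulate computation (Sec. 5), as sliding-block puzzles can (Hearn & Demaine, 2005). All proofs are in the Appendix.

## 2. Preliminaries

We use semi-Markovian structural causal models. A causal graph $\mathcal G$ on $\mathbf V$ has directed edges, with no directed cycle, and bidirected edges that stand for independent unobserved confounders. A mechanism may ignore some of its arguments. Each $V\in\mathbf V$ has a finite state space $\mathfrak X_V$, with no prescribed bound on its size.

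A *study* is a pair $(\mathbf Z,\mathbf W)$ of disjoint subsets of $\mathbf V$. It reports $P_{\mathbf z}(\mathbf w)$ for all $\mathbf z,\mathbf w$, and it *involves* the variables in $\mathbf Z\cup\mathbf W$. All other variables, including the confounders, are *hidden* in that study.

**Definition 1** (Identifiability; Lee & Bareinboim, 2020). A query $P_{\mathbf x}(\mathbf y)$ is *identifiable* from a collection $\mathbb P$ of studies if any two models compatible with $\mathcal G$ that agree on every study also agree on the query. The models share their state spaces and satisfy $P_{\mathbf Z}(\mathbf V\setminus\mathbf Z)>0$ for every study $(\mathbf Z,\mathbf W)$.

**Pieces of a Query.** We call $\mathbf X$ the treatments and $\mathbf Y$ the outcomes. Let $\mathbf Y^+$ be the ancestors of $\mathbf Y$ in $\mathcal G\setminus\mathbf X$, including $\mathbf Y$. The variables in $\mathbf S=\mathbf Y^+\setminus\mathbf Y$ are *summed*.

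The *pieces* $\mathbf F_1,\dots,\mathbf F_\ell$ are the c-components of $\mathcal G[\mathbf Y^+]$, that is, its components under bidirected edges. The *scope* of a piece consists of its members and their parents. With $Q_i=P_{pa(\mathbf F_i)\setminus\mathbf F_i}(\mathbf F_i)$, the standard factorization (Tian & Pearl, 2002) is

$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf s}\prod_{i=1}^{\ell}Q_i. \tag{2}$$

The *factor graph* $\mathcal T$ joins each piece to the summed variables in its scope.

**Graphs without Cycles.** A causal graph is *singly connected* if it becomes a forest when all its edges, directed and bidirected, are made undirected. Two edges on the same pair of vertices count as a cycle. Our criterion covers a slightly larger class.

**Definition 2** (Tree-like Query). A query is *tree-like* if either

- $\mathcal G$ is singly connected, or
- $\mathcal G[\mathbf Y^+]$ is singly connected and no treatment has a parent or a bidirected edge.

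The second case lets a randomized treatment act directly on any number of mediators. In both cases $\mathcal T$ is a forest (Appendix A).

## 3. Chunks from a Single Partially-Observed Distribution

We first describe what one study contributes. If a summed variable is hidden, the study sees the pieces around it only in combination.

**Definition 3** (Chunks). Given a study $(\mathbf Z,\mathbf W)$, delete from $\mathcal T$ the summed variables in $\mathbf Z\cup\mathbf W$. The set $I$ of pieces in a remaining component is a *chunk*. If $\mathbf H$ is the set of summed variables in that component, the factor of the chunk is

$$Q_I=\sum_{\mathbf h}\prod_{i\in I}Q_i .$$

The chunk is *viable* if none of its pieces meets $\mathbf Z$, and every treatment or outcome in their scopes lies in $\mathbf Z\cup\mathbf W$. It is *available* if it is viable and the study alone identifies $Q_I$.

Viable chunks restate the minimum viable embedding factors of Lee & Bareinboim (2020). The *exact-cover criterion* behind GID-PO asks for available chunks that partition the pieces.

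In the chain of Sec. 1, the pieces are $A$, $B$ and $Y$. The study $P(A,B)$ has the viable chunk $\{B\}$. Its chunk $\{A\}$ is not viable, because $X$ is hidden.

In general, confounding can make a viable chunk unavailable. This does not happen in our setting.

**Lemma 1** (Availability). *For a tree-like query, every viable chunk is available.*

## 4. Identifiability with Multiple Partially-Observed Distributions

Think of two models that agree on the data. Color each piece 0 or 1 according to the model from which its factor is taken.

**Definition 4** (Flip Puzzle). Let $\mathbb I$ be a family of subsets of a finite set whose elements are colored 0 or 1. A *flip* takes a member of $\mathbb I$ whose elements all have the same color and reverses that color. The puzzle is *solvable* if flips lead from the all-0 coloring to the all-1 coloring.

Eq. (1) is the solution $000\to110\to100\to111$. Exact covers correspond to the solutions that never change a 1 back to 0.

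**Theorem 1** (Soundness). *In any causal graph, if the flip puzzle of the available chunks is solvable, then the query is identifiable.*

The proof is a hybrid argument. Kivva et al. (2026) use a short one of the same kind for their example.

### 4.1. Characterization for Tree-like Queries

For the converse, we must turn an unsolvable puzzle into two causal models. We first construct real arrays and then convert them into probabilities.

Suppose each vertex of a tree carries an array with one index per incident edge. The *contraction* over a subtree multiplies its arrays and sums over the indices of its internal edges. The result is an array indexed by the edges that leave the subtree.

**Lemma 2** (Separating Arrays). *Let $\mathbb D$ be a family of subtrees of a finite tree $T$ whose flip puzzle, played on the vertices of $T$, is unsolvable. Then there are index ranges $[r_e]$ and real arrays $\alpha_V^0,\alpha_V^1$ at each vertex $V$ such that:*

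1. *over each $D\in\mathbb D$, the contractions of $\alpha^0$ and $\alpha^1$ are equal;*
2. *over $T$, the contraction of $\alpha^0$ is 1 and that of $\alpha^1$ is 0.*

The arrays form a smallest representation of the indicator of the reachable colorings. Such representations are familiar from hierarchical tensor decompositions (Grasedyck, 2010).

We add the arrays to uniform mechanisms as small perturbations. Random signs, in the spirit of the parity models of Shpitser & Pearl (2006), then erase everything in a study except its viable chunks.

**Theorem 2** (Soundness and Completeness). *A tree-like query is identifiable from a collection of studies if and only if the flip puzzle of their viable chunks is solvable.*

### 4.2. Algorithm

**Algorithm 1** FLIP-ID

> **Input:** a graph $\mathcal G$, a tree-like query, and studies $\mathbb P$.
> 1. Compute the pieces and the factor graph.
> 2. Collect the viable chunks of all studies.
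> 3. Search $\{0,1\}^\ell$ from the all-0 coloring, using flips.
> 4. Report "identifiable" exactly when the all-1 coloring is reached.

The running time is $2^\ell$ times a polynomial. This is the same exponential factor as in the bound for GID-PO. The characterization also shows when taking chunks back is unnecessary. For a summed variable $A$, let $I_A$ be the set of pieces whose scope contains $A$.

**Corollary 1** (Reach of Exact Cover).

1. *In any graph, suppose two sets $I_A,I_B$ intersect and neither contains the other. Then some collection of studies identifies the query but fails the exact-cover criterion.*
2. *For a tree-like query, the exact-cover criterion is complete for all collections if and only if no scope contains two summed variables.*

## 5. Complexity of Identifiability

**Theorem 3** (PSPACE-Completeness). *Deciding whether a tree-like query is identifiable is PSPACE-complete. Hardness holds for directed trees with no bidirected edges, at most two parents and one child per vertex, and one outcome. It holds in each of these settings:*

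1. *there are several treatments, and every study is observational and records three variables;*
2. *there is one treatment, and every study intervenes on at most two variables and records one.*

Thus, unless NP = PSPACE, neither identifiability nor non-identifiability has certificates of polynomial size that can be checked in polynomial time. This rules out short derivations in any efficiently checkable calculus, and also small obstructions of the kind that hedges provide under full observability.

### 5.1. Words on a Causal Chain

The reduction stores a word in the places where the color changes along a chain.

**Definition 5** (Rewriting System). A *rewriting system* has a finite alphabet $\Lambda$ and rules $ab\leftrightarrow a'b'$ between words of length two. A step applies a rule to adjacent letters, or inserts or deletes a pair $aa$. The *width* of a derivation is the length of its longest word. An *interpretation* is a map $\lambda$ from $\Lambda$ to a group such that $\lambda(a)^2=1$ for every letter and $\lambda(a)\lambda(b)=\lambda(a')\lambda(b')$ for every rule.

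Take a system with $m$ rules, distinct letters $u,u'$, and a width bound $K\ge3$. We define its *comb instance*.

Order $\Lambda$ with $u$ first and $u'$ last, and put $L=2K+m$. The *spine* is a directed path through the variables $V_{j,a}$, for $j\in[L]$ and $a\in\Lambda$, in lexicographic order. The variables with first index $j$ form *block* $j$. For each $j<L$, add $X_j\to C_j\to V_{j+1,u}$. The treatments are $X_0=V_{1,u}$ and $X_1,\dots,X_{L-1}$. The outcome is $Y=V_{L,u'}$.

```
             X_1          X_2
              ↓            ↓
             C_1          C_2
              ↓            ↓
[block 1] → [block 2] → [block 3] → ... → [block L]
```
*Figure 1.* The comb. Each block has one variable per letter.

There are two kinds of studies.

- *Transport studies:* $P(V_{j,a},X_j,V_{j+1,a})$ for every $j<L$ and $a\in\Lambda$.
- *Rule studies:* $P(V_{j,a},C_j,V_{j+1,b})$ and $P(V_{j,a'},C_j,V_{j+1,b'})$, where $ab\leftrightarrow a'b'$ is the $k$-th rule and $j=K+k$.

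**Lemma 3** (Simulation). *If $u'$ can be derived from $u$ in width at most $K$, the flip puzzle of the comb is solvable. If the puzzle is solvable, then $\lambda(u)=\lambda(u')$ in every interpretation.*

At the all-0 coloring every flip is legal, so unintended moves cannot be forbidden. The second half of the lemma handles them all at once: every flip preserves a product in the group.

### 5.2. Three Variables versus Two

**Lemma 4** (Encoding Quantifiers). *From a quantified Boolean sentence one can compute in polynomial time a rewriting system, distinct letters $u,u'$, and a polynomially bounded $K$ such that:*

- *if the sentence is true, $u'$ can be derived from $u$ in width at most $K$;*
- *if it is false, some interpretation has $\lambda(u)\ne\lambda(u')$.*

The proof uses the compute-and-uncompute recursion of reversible computation (Bennett, 1989). Encoding computation by conjugation goes back to work on the word problem (Boone, 1959). See Bartholdi et al. (2020) for PSPACE-hardness of compressed group words.

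Lemmas 3 and 4, with Thm. 2, give the hardness in Thm. 3. The number three there cannot be lowered unless P = PSPACE.

**Proposition 1** (Two-Variable Studies). *If $\mathcal G$ is singly connected and every study involves at most two variables, identifiability can be decided in polynomial time.*

## 6. Discussions: Reuse, State Spaces, and Scope

**On Reusing a Study.** An exact cover uses each chunk at most once. Allowing polynomially many uses would not restore completeness.

**Proposition 2** (Exponential Reuse). *For each $n\ge1$ there is an identifiable comb instance with $O(n^2)$ variables and studies in which every solution flips one particular chunk at least $2^{n-1}$ times.*

**On State Spaces.** Lee & Bareinboim (2020) observe that small domains may permit additional identification. The counterexamples in the proof of Thm. 2 have $2^{O(|\mathbf V|)}$ states per variable, and no polynomial bound is possible.

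**Proposition 3** (Large Counterexamples). *For each $n\ge1$ there is a non-identifiable comb instance of size polynomial in $n$ with the following property. In any two models that agree on the studies and differ on the query, some variable has at least $2^n$ states.*

A search for counterexamples over small alphabets can therefore fail even on a tree with three-variable observational studies.

**On Scope.** Thm. 1 holds for every graph, and the lower bounds apply to the general problem. We claim necessity of the flip criterion, and membership in PSPACE, only for tree-like queries. FLIP-ID decides identifiability and does not output a formula. When it succeeds, every positive model that fits the studies gives the correct effect.

## 7. Conclusions

On singly connected graphs, the pieces and chunks of Lee and Bareinboim contain all the information that matters for identification, but exact cover is too weak a way to combine them. Allowing chunks to be removed gives a complete criterion. The resulting decision problem is easy when each study involves at most two variables and PSPACE-complete when studies may involve three.

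## Appendix

### A. Chunks and Soundness

**The factor graph is a forest.** Suppose $\mathcal G[\mathbf Y^+]$ is singly connected. Split each vertex into two adjacent vertices, the second of which takes over the outgoing directed edges. Then contract the bidirected edges. Both operations preserve forests and create no loops or parallel edges, and the result contains $\mathcal T$.

In particular, a summed variable is adjacent to its own piece and to a further, distinct piece for each child in $\mathbf Y^+$. It has at least one such child.

If $\mathcal G$ is singly connected, we may also keep the arrows from $\mathbf X$ into $\mathbf Y^+$. So the graph $\mathcal T^+$ that joins each piece to *all* variables in its scope is then a forest too.

**Proof of Lemma 1.** Replace each bidirected edge by a latent root with two children. Let $I$ be a viable chunk of $(\mathbf Z,\mathbf W)$, and let $D$ consist of the members of its pieces and their latent parents. The definitions give four facts:

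- $D$ is connected and disjoint from $\mathbf Z$.
- Every parent of $D$ outside $D$ lies in $\mathbf Z\cup\mathbf W$.
- Every child in $\mathbf Y^+$ of a hidden vertex of $D$ lies in $D$.
- Consequently, every hidden vertex of $D$ has a directed path inside $D$ to $\mathbf W$.

Fix $\mathbf z$ and remove $\mathbf Z$ from the graph. Let $A$ be the set of ancestors of $D$, including $D$. We claim that no hidden vertex of $D$ has a child $C\in A\setminus D$.

If $\mathcal G$ is singly connected, the arrow to $C$ and a directed path from $C$ back to the connected set $D$ would create a cycle. In the other case of Def. 2, $C$ would be an ancestor of $\mathbf Y$ outside $\mathbf Y^+$, hence a treatment or an ancestor of one. This is impossible, because $C$ has an incoming arrow and treatments have none.

Thus, inside $A$, an arrow with a hidden tail has both ends in $D$ or both outside $D$. We finish with the telescoping argument of Tian & Pearl (2002). List $\mathbf W\cap A$ in topological order as $W_1,\dots,W_k$. Let $A_i$ consist of $W_1,\dots,W_i$ and their ancestors, so that $A_k=A$. Then

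$$P_{\mathbf z}(w_1,\dots,w_i)=q_i\,q_i',$$

where $q_i$ is the product of the mechanisms in $A_i\cap D$ with its hidden variables integrated out, and $q_i'$ is the same for $A_i\setminus D$.

The set $A_i\setminus A_{i-1}$ consists of $W_i$ and of hidden vertices that reach $W_i$ through hidden vertices. It lies in $D$ if $W_i\in D$, and is disjoint from $D$ otherwise. So step $i$ changes only $q$ in the first case and only $q'$ in the second. By positivity,

$$Q_I=q_k=\prod_{i:\,W_i\in D}P_{\mathbf z}(w_i\mid w_1,\dots,w_{i-1}).\qquad\square$$

**Proof of Theorem 1.** Let $\mathcal M^0,\mathcal M^1$ agree on the studies, and fix $\mathbf x,\mathbf y$. For a coloring $\sigma$, put

$$\eta(\sigma)=\sum_{\mathbf s}\prod_i Q_i^{\sigma_i}, \tag{3}$$

where $Q_i^c$ is computed in $\mathcal M^c$. Suppose $\sigma$ equals $c$ on an available chunk $I$. The variables $\mathbf H$ of that chunk occur in no scope outside $I$, so

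$$\eta(\sigma)=\sum_{\mathbf s\setminus\mathbf h}Q_I^c\prod_{i\notin I}Q_i^{\sigma_i}.$$

Since $Q_I^0=Q_I^1$, flipping $I$ preserves $\eta$. By Eq. (2), the values of $\eta$ at the two constant colorings are the values of the query in the two models. $\square$

### B. Completeness

**Proof of Lemma 2.** Let $f(\sigma)=1$ if $\sigma$ is reachable from the all-0 coloring, and $f(\sigma)=0$ otherwise. Flips are reversible, so they preserve $f$. Say that arrays *represent* $f$ if, for every $\sigma$, the contraction of the arrays $\alpha_V^{\sigma_V}$ over $T$ is $f(\sigma)$. Every representation has property 2.

A representation exists. Root the tree, and let the index on each edge range over the colorings of the vertices below it. Each non-root array checks that its upward index agrees with its own color and its downward indices. The root array evaluates $f$.

Choose a representation that minimizes $\sum_e r_e$. Fix an edge $e$ and one of its two sides. Contracting that side under its various colorings gives vectors in $\mathbb R^{r_e}$. We claim that they span $\mathbb R^{r_e}$.

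Their span is nonzero because $f\neq0$. If it were a proper subspace, let the columns of $O$ be an orthonormal basis for it, and apply $O^{\top}$ to index $e$ of the arrays at both ends of $e$. For $v$ in the span and any $w$, we have $\langle O^\top v,O^\top w\rangle=\langle v,w\rangle$. So the new arrays represent $f$ with a smaller $r_e$, a contradiction.

Now take $D\in\mathbb D$, with contractions $\beta^0,\beta^1$ and boundary edges $e_1,\dots,e_k$. Since $T$ is a tree, these edges lead to disjoint branches, which can be colored independently. Let $v_1,\dots,v_k$ be the contractions of the branches under any colorings. Flipping $D$ preserves $f$, so

$$\langle\beta^0-\beta^1,\;v_1\otimes\dots\otimes v_k\rangle=0 .$$

These tensor products span the whole space. Hence $\beta^0=\beta^1$. $\square$

**Proof of Theorem 2.** Sufficiency follows from Lemma 1 and Thm. 1. Suppose the puzzle is unsolvable.

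*The tree.* Replace bidirected edges by latent roots. Consider the forest whose vertices are $\mathbf Y^+$ and the latent roots with both children in $\mathbf Y^+$. Its edges are the arrows among these vertices whose tail is not an outcome.

For any study, keep only the edges with a hidden tail. The resulting components are exactly the chunks of the study, each with its internal latent roots. Chunks are therefore subtrees, and the puzzle splits over the components of the forest. It is unsolvable on some component $T$, with vertex set $N$. Apply Lemma 2 to $T$ and the viable chunks inside it.

*The state spaces.* We use three kinds of *links*:

- the edges of $T$;
- an *input link* for each arrow from a treatment or an outcome into $N$;
- an *output link* for each outcome in $N$, with that outcome as its tail and no head.

Put $r_e=1$ on input and output links. The value of a vertex is a tuple with one entry $(s_e,j_e)\in\{-1,1\}\times[r_e]$ for each link $e$ of which it is the tail. A vertex that is the tail of no link takes a single bit as its value. Every vertex of $N$ is the tail of some link.

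*The models.* In both models, vertices outside $N$ are uniform and ignore their parents. For $V\in N$ and $c\in\{0,1\}$, set

$$P^c(v\mid pa_V)=\frac{1+\varepsilon\,\gamma_V^c}{|\mathfrak X_V|},
\qquad
\gamma_V^c=\alpha_V^c\big((j_e)_{e\in T,\;e\ni V}\big)\prod_{\text{links }e\ni V}s_e .$$

Each mechanism sums to one, because $\gamma^c_V$ is odd in the sign of an outgoing link. For small $\varepsilon>0$ all mechanisms are strictly positive. Realizing them with independent private noise gives models $\mathcal M^0,\mathcal M^1$ that meet the requirements of Def. 1.

*The studies agree.* For any disjoint $\mathbf Z,\mathbf W$, expanding the truncated product gives

$$P^c_{\mathbf z}(\mathbf w)=\frac1{|\mathfrak X_{\mathbf W}|}\sum_{D\subseteq N\setminus\mathbf Z}\varepsilon^{|D|}\;\mathbb E\Big[\prod_{V\in D}\gamma_V^c\Big], \tag{4}$$

where the expectation is over independent uniform values of the hidden vertices.

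If a link with a hidden tail has exactly one end in $D$, its sign occurs once and the term vanishes. So a surviving set $D$ has three properties.

1. It is a union of chunks of the study, by the edges of $T$.
2. It contains no hidden outcome, by the output links.
3. It has no hidden treatment or outcome as a parent. Such a parent lies outside $D$, since treatments are not in $N$ and property 2 excludes outcomes. Its input link would then remove the term.

Since $D$ also avoids $\mathbf Z$, it is a disjoint union of viable chunks.

The internal edges of these chunks have hidden tails. Their signs square to one, and their indices are averaged. All other links touching $D$ have tails in $\mathbf Z\cup\mathbf W$, so their signs and indices are fixed by $(\mathbf z,\mathbf w)$. The term is thus a product of entries of the chunk contractions, times a factor independent of $c$. By property 1 of Lemma 2, the models agree on every study.

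*The query differs.* Apply Eq. (4) with $(\mathbf Z,\mathbf W)=(\mathbf X,\mathbf Y)$. Every edge of $T$ now has a hidden tail, so only $D=\emptyset$ and $D=N$ can survive. By property 2 of Lemma 2,

$$\big|P^0_{\mathbf x}(\mathbf y)-P^1_{\mathbf x}(\mathbf y)\big|=\frac{\varepsilon^{|N|}}{|\mathfrak X_{\mathbf Y}|\prod_{e\in T}r_e}>0$$

for every $\mathbf x,\mathbf y$. $\square$

The spanning property in the proof of Lemma 2 gives $r_e\le2^k$ when one side of $e$ has $k$ vertices. The branches at a vertex are disjoint, so every state space above has size $2^{O(|\mathbf V|)}$.

**Proof of Corollary 1.** For part 1, let $J$ range over $I_A$, $I_B$, and the singletons outside their symmetric difference. For each $J$, take the study that intervenes on all variables outside the pieces in $J$ and records the rest, except that $A$ is hidden when $J=I_A$ and $B$ is hidden when $J=I_B$. This study reports $Q_J$, and $J$ is its only viable chunk.

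To solve the puzzle, flip $I_A$, flip back the singletons in $I_A\cap I_B$, flip $I_B$, and flip the remaining singletons. The query is identifiable by Thm. 1. An exact cover would need both $I_A$ and $I_B$, which overlap.

For part 2, suppose a scope contains summed variables $A\ne B$. By Appendix A, $I_A$ and $I_B$ share exactly one piece and each has at least two. So part 1 applies.

Otherwise, each component of $\mathcal T$ is a single piece or a star centered at a summed variable. Every chunk is then a single piece or a whole component. If the query is identifiable, Thm. 2 shows that every piece lies in a viable chunk. The maximal viable chunks form an exact cover, and they are available by Lemma 1. $\square$

### C. Complexity

**Proof of Lemma 3.** The pieces of the comb are the single non-treatment vertices. Each study has exactly one viable chunk:

- for a transport study, the spine interval $(V_{j,a},V_{j+1,a}]$ together with $C_j$;
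- for a rule study, the spine interval $(V_{j,a},V_{j+1,b}]$.

Indeed, an upstream chunk has the hidden treatment $X_0$ in a scope, and a downstream chunk contains the hidden outcome. The chunk $\{C_j\}$ of a rule study has the hidden treatment $X_j$ in its scope.

*Tokens.* Give $X_0$ the permanent color 1, and give $Y$ a fictitious successor of permanent color 0. Put a *token* on a spine vertex, or on $C_j$, when its color differs from that of its successor. The tokens determine the coloring. The all-0 coloring has one token, at $V_{1,u}$. The all-1 coloring has one token, at $V_{L,u'}$. Flips act as follows.

- A transport flip is legal when there is no token on $C_j$ and none on the spine strictly between $V_{j,a}$ and $V_{j+1,a}$. It toggles the tokens at these two spine vertices.
- A rule flip is legal when there is no token on the spine strictly between $V_{j,a}$ and $V_{j+1,b}$. It toggles the tokens at these two vertices and at $C_j$.

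*From derivations to flips.* Consider a coloring with no token on any $C_j$ and at most one token per block. It *spells* the word formed by the letters of its tokens. A transport flip moves a token into an adjacent empty block, so all colorings that spell the same word are connected by flips. Transport flips also create or delete a pair $aa$ in adjacent blocks.

To apply the $k$-th rule, move its letters $a,b$ into blocks $j=K+k$ and $j+1$. There are at least $K-1$ further blocks on each side, enough for the other letters. The first rule flip replaces $a,b$ by a token on $C_j$. The second replaces that token by $a',b'$. Hence every derivation from $u$ of width at most $K$ can be carried out by flips.

*From flips to the group.* Fix an interpretation and write $a$ for $\lambda(a)$. Give a token at $V_{j,a}$ the value $a$. Give a token at $C_j$ the value $g=ab=a'b'$ of the rule placed there, and position it between blocks $j$ and $j+1$. A vertex $C_j$ without a rule never holds a token. Let $\Pi$ be the ordered product of the token values.

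A transport flip preserves $\Pi$ because $a^2=1$. A rule flip exchanges a consecutive part $a^p b^q$ of the product, where $p,q\in\{0,1\}$, with

$$a^{1-p}\,g\,b^{1-q}=a^{2-p}b^{2-q}=a^pb^q. \tag{5}$$

So it preserves $\Pi$ as well. Initially $\Pi=\lambda(u)$, and finally $\Pi=\lambda(u')$. $\square$

**Proof of Lemma 4.** Write the sentence as $\mathsf Q_ny_n\cdots\mathsf Q_1y_1\,\varphi_0$, and put $\varphi_i=\mathsf Q_iy_i\,\varphi_{i-1}$.

*A reversible program.* We use $d$ bits: the $y_i$, one work bit for each node of the formula $\varphi_0$, and bits $r_0,\dots,r_n,s_1,\dots,s_n$. A *gate* adds to one bit, modulo 2, a function of at most two other bits. Its *support* consists of these at most three bits. Gates are involutions of $\{0,1\}^d$. Let $\nu_i$ be the gate that negates bit $i$.

A *program* is a list of permutations, each a gate or a conjugate $aba$ of earlier entries. All its entries are involutions. We build a program of polynomial length that contains every $\nu_i$ and entries $p_0,\dots,p_n$ with this property:

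> If the work bits, $r_0,\dots,r_{i-1}$ and $s_1,\dots,s_i$ are zero, then $p_i$ adds the value of $\varphi_i$ to $r_i$ and changes nothing else.

The entry $p_0$ evaluates $\varphi_0$ into the work bits, adds the result to $r_0$, and reverses the evaluation. It arises from one gate by successive conjugations.

For $p_i$, first apply the five operations

$$p_{i-1};\quad s_i\leftarrow s_i\oplus r_{i-1};\quad p_{i-1};\quad y_i\leftarrow\neg y_i;\quad p_{i-1}.$$

Now $s_i$ and $r_{i-1}$ hold the values of $\varphi_{i-1}$ at the two settings of $y_i$. Add their conjunction or disjunction to $r_i$, according to $\mathsf Q_i$. Then apply the five operations in reverse order. This defines $p_i$ from a gate by five conjugations.

Let $z^*$ be the string whose only 1 is at $r_n$. Then $p_n(0)=z^*$ if the sentence is true, and $p_n(0)=0$ otherwise.

*The system.* The letters are the program entries, a letter $t_z$ for each $z\in\{0,1\}^d$ of weight at most three, and a new letter $u$. Put $u'=t_{z^*}$. For each identity $aba=c$ below, include the rule $ab\leftrightarrow ca$:

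1. $\theta\nu_i\theta=\nu_i$, for each gate $\theta$ of the program and each bit $i$ outside its support;
2. $\theta t_z\theta=t_{\theta(z)}$, for each gate $\theta$ of the program, whenever both $t$-letters exist;
3. the definition of each conjugate in the program;
4. $p_nt_0p_n=u$.

Each such rule gives the derivation $aba\leftrightarrow caa\leftrightarrow c$. The system has polynomial size.

*False sentences.* Interpret the letters as permutations of $\{0,1\}^d\times\{0,1\}$. Program entries act on the first coordinate. The letter $t_z$ exchanges $(z,0)$ with $(z,1)$, and $u$ is defined by identity 4. All the identities hold. If the sentence is false, then $\lambda(u)=\lambda(t_0)\ne\lambda(u')$.

*True sentences.* For a string $z$ with ones at $i_1<\dots<i_k$, let

$$[z]=\nu_{i_1}\cdots\nu_{i_k}\,t_0\,\nu_{i_k}\cdots\nu_{i_1}.$$

We claim that if $p$ is the $j$-th program entry, then $[p(z)]$ can be derived from $p\,[z]\,p$ in width at most $2d+3+4j$.

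Suppose first that $p$ is a gate. The letters $\nu_i$ commute by identity 1. Move those in the support of $p$ next to $t_0$ and absorb them by identity 2. This gives a central letter $t_\pi$, where $\pi$ is the part of $z$ on that support. Move both copies of $p$ inward by identity 1, and replace $p\,t_\pi\,p$ by $t_{p(\pi)}$. Expand and reorder to obtain $[p(z)]$. The width is at most $2d+3$.

If $p=aba$, expand both copies of $p$ and apply the claim three times, from the inside out. At most four letters stand outside the part being rewritten. This proves the claim.

If the sentence is true, we obtain

$$u\;\to\;p_nt_0p_n\;\to\;[z^*]\;\to\;t_{z^*}=u'.$$

Take $K$ to be $2d+3$ plus four times the length of the program. $\square$

**Proof of Theorem 3.** The viable chunks can be computed in polynomial time. A nondeterministic machine can guess flips while storing one coloring. By Thm. 2 and NPSPACE = PSPACE (Savitch, 1970), the problem is in PSPACE.

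Truth of quantified Boolean sentences is PSPACE-complete (Stockmeyer & Meyer, 1973). By Lemmas 3 and 4, a sentence is true exactly when the puzzle of its comb is solvable. By Thm. 2, this holds exactly when the query is identifiable. This proves hardness in setting 1.

For setting 2, delete $X_1,\dots,X_{L-1}$ from the graph. Replace the transport studies by $P_{V_{j,a}}(V_{j+1,a})$ and the rule studies by $P_{V_{j,a},C_j}(V_{j+1,b})$. The chunks listed in the proof of Lemma 3 remain viable. Every other chunk contains an intervened variable or the hidden outcome. So the puzzle is unchanged. $\square$

**Proof of Proposition 1.** By Thm. 2 it suffices to decide the puzzle. Reject if some piece lies in no viable chunk. A viable chunk, with its hidden summed variables, is a subtree of the forest $\mathcal T^+$. Its boundary edges lead to distinct variables of its study, so it has at most two.

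Delete from $\mathcal T^+$ the treatments, the outcomes, and the summed variables that are interior to no viable chunk. Keep their edges as half-edges, called *terminals*. The puzzle splits over the resulting components, so consider one of them.

Every node of the component lies in a subtree with at most two boundary edges, counting terminals. Hence no node has terminals in three directions, and the component has at most two terminals. Following a directed path toward an outcome always leads to a terminal. So the component has at least one, and the branch from a summed variable toward any child contains one.

*Case 1: every summed variable in the component has one child in $\mathbf Y^+$.* Suppress these nodes of degree two, leaving a tree of pieces. Form an auxiliary graph whose vertices are the tree edges, the terminals, and a symbol $\bot$. Each chunk joins its two boundary edges, or joins its only boundary edge to $\bot$. We claim that the puzzle is solvable exactly when the two terminals are connected, or the only terminal is connected to $\bot$.

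Give the outer end of each terminal color 0, and mark the edges whose ends differ in color. A flip toggles the marks on the boundary of its chunk. So in an auxiliary component without $\bot$, the parity of the number of marks is invariant. Initially there are no marks, and finally exactly the terminals are marked. This proves necessity.

For sufficiency with two terminals, note that a chunk with one boundary edge on the path between them has its other boundary edge there too. Associate with each edge $e$ of this path the coloring that is 1 exactly on the pieces on the first terminal's side of $e$. Each step along an auxiliary path between the terminals is a legal flip between the associated colorings.

With one terminal, root the tree there. Associate with $e$ the coloring that is 1 exactly below $e$, and with $\bot$ the all-0 coloring. Again every auxiliary step is a legal flip.

*Case 2: some summed variable $V$ has several children in $\mathbf Y^+$.* It has exactly two, and their branches contain the two terminals. The branch $R$ toward its own piece has no terminal, and so no variable with two children. A chunk that meets $R$ either lies inside $R$ or has $V$ in its interior. In the latter case its two boundary edges lie in the children's branches, so it contains all of $R$.

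Decide the puzzle of the chunks inside $R$ by Case 1. Then replace $R\cup\{V\}$ by a single piece and discard those chunks. Add the new piece as a singleton chunk exactly when the puzzle on $R$ is solvable.

This replacement preserves solvability. In one direction, a singleton flip is simulated by the solution on $R$ or by its reverse. In the other, give the new piece the color that $R$ had when it was last monochromatic. Flips inside $R$ can change this color only if the puzzle on $R$ is solvable.

After treating every such $V$, all chunks are still subtrees with at most two boundary edges. The argument of Case 1 applies. $\square$

### D. Unconditional Lower Bounds

**Proof of Proposition 2.** Use letters $a_0,\dots,a_n$, the rules $a_ka_0\leftrightarrow a_{k+1}a_k$ for $1\le k<n$, and the rule $a_0a_0\leftrightarrow a_1a_0$. The last rule lets us derive $a_0$ from $a_1$ in width three. Expanding $a_{k+1}$ into $a_ka_0a_k$ shows inductively that $a_0$ can be derived from $a_n$ in width $2n+1$. So the comb with $u=a_n$, $u'=a_0$ and $K=2n+1$ is identifiable. It has $O(n^2)$ variables and studies.

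Let $\rho(\theta)$ be the reflection of the plane in the line at angle $\theta$. For small $\delta>0$, assign $\rho(0)$ to $a_0$ and $\rho(2^{k-1}\delta)$ to $a_k$ for $k\geq1$. All rules but the last hold exactly. Define $\Pi$ as in the proof of Lemma 3, with $g=1$ for the last rule.

Only the rule chunk for the word $a_1a_0$ can change $\Pi$. Comparing with Eq. (5), each of its flips changes $\Pi$ in operator norm by

$$\|\rho(\delta)\rho(0)-1\|=2\sin\delta .$$

The initial and final products are at distance $2\sin(2^{n-1}\delta)$. So any solution flips this chunk at least $\sin(2^{n-1}\delta)/\sin\delta$ times. Let $\delta\to0$. $\square$

**Proof of Proposition 3.** Let $\Gamma$ be the real Pauli group of $2^n\times2^n$ matrices. It is generated by involutions $\xi_i,\zeta_i$ for $i\in[n]$, where $\xi_i\zeta_i=-\zeta_i\xi_i$ and all other pairs commute. Each element is uniquely a sign times an ordered product of distinct generators.

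These $4^n$ products form a basis of the full matrix algebra. So on any subspace where the element $-1$ acts as minus the identity, a representation of $\Gamma$ is a module over that algebra. Hence every representation in which $-1$ acts nontrivially has dimension at least $2^n$.

Take $\Lambda=\{\pm1,\pm\xi_i,\pm\zeta_i\}$, with every rule $ab\leftrightarrow a'b'$ that holds in $\Gamma$. Put $u=1$, $u'=-1$ and $K=4n+3$. The comb has polynomial size, and it is non-identifiable by Lemma 3 and Thm. 2.

The rules let us sort a word, replace repeated generators by letters $\pm1$, and collect the signs on the first letter, all without changing its length. So any two words of length $K$ with the same product can be derived from one another in width $K$.

For $g,h\in\Gamma$, let $\sigma(g,h)$ spell a fixed word for $g$ in the first $2n+1$ blocks and a fixed word for $h$ in the next $2n+2$ blocks, with one letter per block. Suppose two models agree on the studies and differ on the query. The function $\eta$ of Eq. (3) is invariant under flips. By the proof of Lemma 3, there is therefore a function $F$ with

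$$\eta(\sigma(g,h))=F(gh).$$

The values $F(1)$ and $F(-1)$ are the two values of the query, so they differ.

Let $V$ be the last variable of block $2n+1$. The colors of $V$ and its ancestors depend only on $g$, and all other colors depend only on $h$. The two groups of factors share only the variable $V$. So Eq. (3) takes the form

$$F(gh)=\sum_{v\in\mathfrak X_V}\phi_g(v)\,\psi_h(v),$$

and the matrix $(F(gh))_{g,h}$ has rank at most $|\mathfrak X_V|$.

Its column space is the span of the right translates of $F$. This is a representation of $\Gamma$ in which $-1$ acts nontrivially, because $F(1)\ne F(-1)$. Hence $|\mathfrak X_V|\ge2^n$. $\square$
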